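# Long-range correlations and the ℓ₁-penalized log-determinant estimator: an inverse-distance law and a critical dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ℓ₁-penalized log-determinant estimator, or graphical Lasso, is known to recover a bounded-degree Gaussian graphical model on $p$ nodes from $O(\log p)$ samples when the Hessian satisfies an incoherence condition and the covariances are summable. We ask how far correlations can reach in a model that is incoherent, or in one that the estimator recovers. Our first result is that incoherence alone forces covariances to decay like the reciprocal of the graph distance, and that this rate is attained at bounded degree. Second, the estimator itself needs no decay: with $O(\log p)$ samples it recovers bounded-degree models in which every pair of variables has correlation bounded away from zero. Third, for the nearest-neighbor lattice model in dimension $D$, the estimator with vanishing penalty recovers the graph all the way to the critical point if and only if $D\ge5$. In these dimensions $O(\log p)$ samples suffice up to condition numbers of order $\sqrt p$, and this order is sharp.

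## 1 Introduction

When the number of variables $p$ is much larger than the sample size $n$, a covariance matrix $\Sigma^*$ can be estimated only under structural assumptions. A common one is sparsity of the concentration matrix $\Theta^*=(\Sigma^*)^{-1}$, and a standard estimator is then the ℓ₁-penalized Gaussian likelihood [17]. Sparsity of $\Theta^*$ makes the interactions local, but it does not make the correlations local. Indeed, much of the interest of Markov random fields comes from their ability to produce long-range dependence from short-range interactions.

Ravikumar, Wainwright, Raskutti and Yu [15] proved that this estimator recovers the graph from $O(\log p)$ samples at bounded degree. Their main assumption is an incoherence condition on $\Gamma^*=\Sigma^*\otimes\Sigma^*$, and their sample size also grows with the sixth power of the largest absolute row sum of $\Sigma^*$. Some restriction is needed, as shown by Meinshausen [14] and Heinävaara et al. [9]. However, as Anandkumar et al. [2] point out, it is hard to tell which models are incoherent.

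A related line of work suggests that long-range dependence is the obstacle. For Ising models, Bento and Montanari [3] showed on several families of graphs that ℓ₁-regularized logistic regression fails when long-range correlations develop. For Gaussian models, Kelner et al. [10] reported experiments in which the graphical Lasso fails on long chains of dependence. Other estimators avoid incoherence altogether [5, 10, 12]. To our knowledge, none of this work determines how much decay is implied by the condition of [15], or how much the estimator requires.

This paper answers both questions, and the answers differ. Incoherence implies $|\Sigma^*_{ij}|\lesssim1/\operatorname{dist}(i,j)$ on every graph, and it implies no faster rate (Theorems 1 and 2). The estimator can succeed with no decay at all (Theorem 3). We then turn to the lattice model, whose one- and two-dimensional versions appear in the simulations of [15]. Its behavior near the critical point changes between dimensions four and five (Theorem 4).

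Section 2 gives background, and Section 3 states the results and compares them with earlier work. Section 4 contains the proofs, apart from two lemmas on lattice Green functions that are proved in the appendices.

**Notation.** For a matrix $U$, we write $\|U\|_\infty$ for the largest absolute entry, $\|U\|_{\infty\to\infty}$ for the largest absolute row sum, and $\|U\|_{\rm op}$ for the spectral norm. Unless stated otherwise, $O(\cdot)$ applies entrywise. The letters $c,C$ denote positive constants that may change from line to line and do not depend on $n$ or $p$. We write $a\asymp b$ if $cb\le a\le Cb$.

## 2 Background and problem set-up

### 2.1 The estimator

Let $\widehat\Sigma$ be the sample covariance of $n$ independent draws from $N(0,\Sigma^*)$, and let $W=\widehat\Sigma-\Sigma^*$. For $\lambda>0$, define

$$\widehat\Theta=\arg\min_{\Theta\succ0}\Big\{\operatorname{tr}(\widehat\Sigma\Theta)-\log\det\Theta+\lambda\sum_{i\ne j}|\Theta_{ij}|\Big\}.$$

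By [15, Lemma 3], the minimizer is unique and is characterized by

$$\widehat\Theta^{-1}=\widehat\Sigma+\lambda\widehat Z. \tag{1}$$

Here $\widehat Z$ has zero diagonal and entries in $[-1,1]$, and $\widehat Z_{ij}=\operatorname{sign}(\widehat\Theta_{ij})$ whenever $i\neq j$ and $\widehat\Theta_{ij}\ne0$. If the variances are of constant order, then [15, Lemma 1] and a union bound give

$$\mathbb P(\|W\|_\infty>\delta)\le4p^2e^{-cn\delta^2}\qquad(0<\delta\le c). \tag{2}$$

### 2.2 Incoherence as a maximum principle

Let $S$ be the set of ordered pairs with $\Theta^*_{ij}\ne0$, and let $E$ be its off-diagonal part. We write $\operatorname{dist}$ for distance in the graph $E$, $d$ for the largest number of non-zeros in a row, and $\theta_{\min}=\min_E|\Theta^*_{ij}|$. Put

$$K_\Sigma=\|\Sigma^*\|_{\infty\to\infty},\qquad K_\Gamma=\|(\Gamma^*_{SS})^{-1}\|_{\infty\to\infty},\qquad\mu=\|\Gamma^*_{S^cS}(\Gamma^*_{SS})^{-1}\|_{\infty\to\infty}.$$

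The incoherence condition [15, Assumption 1] is $\mu\le1-\alpha$ for some $\alpha>0$.

Consider the space $\mathcal T=\{\Sigma^*\Delta\Sigma^*:\Delta\in\mathbb R^{p\times p},\ \Delta_{S^c}=0\}$. Its elements satisfy $M_S=\Gamma^*_{SS}\Delta_S$ and $M_{S^c}=\Gamma^*_{S^cS}\Delta_S$. Hence $\mu$ is the smallest constant for which

$$\|M_{S^c}\|_\infty\le\mu\,\|M_S\|_\infty\qquad\text{for all }M\in\mathcal T. \tag{3}$$

### 2.3 Uniform recovery

**Definition 1.** A family of Gaussian models is *uniformly recoverable* if there are constants $C,\lambda_0>0$ with the following property. For every member, and all $n,\lambda$ with $C\sqrt{\log p/n}\le\lambda\le\lambda_0$, with probability at least $1-1/p$ we have

$$\operatorname{sign}(\widehat\Theta)=\operatorname{sign}(\Theta^*)\qquad\text{and}\qquad\|\widehat\Theta-\Theta^*\|_\infty\le C\lambda .$$

At bounded degree, this gives exact model selection from $O(\log p)$ samples, and the rate $\sqrt{\log p/n}$ in spectral norm. Theorems 1 and 2 of [15] establish uniform recoverability when $d$, $K_\Sigma$, $K_\Gamma$, $1/\theta_{\min}$ and $1/\alpha$ are all bounded.

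## 3 Main results and some consequences

### 3.1 Decay of correlations under incoherence

Give each edge $(k,l)\in E$ the length $1/|\Sigma^*_{kl}|\in(0,\infty]$, and let $\ell(i,j)$ be the resulting shortest-path distance.

**Theorem 1.** *For every $\Theta^*\succ0$ and every $(i,j)\in S^c$ with $\Sigma^*_{ij}\neq0$, we have $\ell(i,j)\,|\Sigma^*_{ij}|\le\mu$. In particular, under the incoherence condition,*

$$|\Sigma^*_{ij}|\le\frac{1-\alpha}{\operatorname{dist}(i,j)}\,\max_{(k,l)\in E}|\Sigma^*_{kl}|\qquad\text{for all }(i,j)\in S^c.$$

Nothing is assumed about degrees or eigenvalues. The theorem also shows that part of an incoherent graph can be read directly from the covariances.

**Corollary 1.** *If the graph is connected and $\mu<1$, then every maximum spanning tree of the complete graph with weights $|\Sigma^*_{ij}|$ consists of true edges.*

*Proof.* No permutation makes $\Sigma^*$ block diagonal, so such a tree uses only positive weights. Suppose it contains a non-edge $(i,j)$. Theorem 1 gives a path from $i$ to $j$ whose weights all exceed $|\Sigma^*_{ij}|$. Exchanging $(i,j)$ for a suitable edge of this path produces a heavier tree. ∎

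When the condition number is bounded, covariances decay exponentially in the graph distance [7]. They also do so in incoherent tree models with unit variances. Nevertheless, the rate in Theorem 1 is sharp.

**Theorem 2.** *For every $\alpha\in(0,1)$ there are $c,C>0$ with the following property. For every integer $h\ge1$, there is a model with $\mu\le1-\alpha$ and $d,\ \|\Theta^*\|_\infty,\ \|\Sigma^*\|_\infty\le C$ that contains two nodes with*

$$\operatorname{dist}(i,j)=2h+1\qquad\text{and}\qquad\Sigma^*_{ij}\ge c/h .$$

### 3.2 Model selection without decay

Theorem 1 limits the models to which the analysis of [15] can apply. The estimator is not subject to this limit.

**Theorem 3.** *There is a uniformly recoverable family with $p\to\infty$ in which $d$, $\|\Theta^*\|_\infty$, $\|\Sigma^*\|_\infty$ and $1/\theta_{\min}$ are bounded, and*

$$\Sigma^*_{ij}\ge c>0\qquad\text{for all }i,j.$$

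In this family, both $K_\Sigma$ and the condition number are of order $p$. A bounded-degree graph has diameter at least $c\log p$, so Theorem 1 also gives $\mu\ge c\log p$.

### 3.3 Lattice models and the critical dimension

Let $P$ be the transition matrix of simple random walk on the torus $(\mathbb Z/N\mathbb Z)^D$, so that $p=N^D$. The nearest-neighbor model, or massive free field, is

$$\Theta_z=I-zP,\qquad0<z<1.$$

Here $K_\Sigma=1/(1-z)$, the condition number has the same order, and $z=1$ is the critical point.

**Theorem 4.**

*(a) Let $D\ge5$ and $z_0\in(0,1)$. There are constants $A,N_0$ such that the family*

$$\{\Theta_z:\ N\ge N_0,\ \ z_0\le z\le1-A/\sqrt p\,\}$$

*is uniformly recoverable. If instead $A>0$ is sufficiently small, this fails for every $N_0$.*

*(b) Let $D\le4$. There is $z_D<1$ such that for each $z\in(z_D,1)$ there are $C,\lambda_0>0$ with*

$$\mathbb P\big[\operatorname{sign}(\widehat\Theta)=\operatorname{sign}(\Theta_z)\text{ for some }\lambda\in(0,\lambda_0]\big]\longrightarrow0$$

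*as $N\to\infty$, uniformly over $n\ge C\log p$.*

Part (b) covers penalties chosen from the data. It makes no claim about $\lambda>\lambda_0$. By (1), however, if such a penalty selects the right graph, it shifts every edge covariance by a fixed amount, so the estimate is inconsistent.

**Illustration: the chain.** The proof compares the rates at which edge and non-edge correlations change with $z$. For $D=1$ and $N\to\infty$, the correlation at distance $m$ is $\rho^m$, where $z=2\rho/(1+\rho^2)$. The correlation $\rho^2$ changes faster than $\rho$ once $\rho>1/2$, and the proof of (b) then applies with $z_D=4/5$.

### 3.4 Comparison to earlier guarantees

Even if incoherence were granted, the bound of [15] would require at least order $p^6\log p$ samples for the models of Theorem 3. At the end of the range in Theorem 4(a), it would require order $p^3\log p$. We obtain $O(\log p)$ in both cases, for the same estimator. These models can also be learned by other means, such as thresholded CLIME [5]. In particular, the failure in Theorem 4(b) belongs to the estimator and is not information-theoretic.

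Theorem 3 shows that the pattern found for Ising models in [3] is not a general law for the graphical Lasso. The failures observed in [10] occur on graphs with large effective resistance. Resistances on the torus are bounded when $D\geq3$, so Theorem 4(b) shows that bounded resistance does not ensure exact recovery. On lattices, the dividing line is *square* summability of the critical covariances. This is the bubble condition that governs upper critical dimensions in statistical mechanics [1, 8].

## 4 Proofs of main results

### 4.1 Primal-dual witness approach

The positive results use the witness method and the fixed-point argument of [15]. The difference lies in where we expand the matrix inverse. The expansion in [15] is around $\Theta^*$, and its remainder bound involves $K_\Sigma^3$. For Theorem 3 we use coordinates that separate out the nearly singular direction. For Theorem 4 we expand around the noiseless penalized solution.

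Let $Z$ be the off-diagonal part of $\operatorname{sign}(\Theta^*)$.

**Lemma 1 (Witness).** *Consider a family with variances of constant order and $\theta_{\min}\geq c$. Suppose there are $r,C,\lambda_0>0$ with the following property. For each member, each $\lambda\le\lambda_0$ and each symmetric $W$ with $\|W\|_\infty\le r\lambda$, some $\widetilde\Theta\succ0$ supported on $S$ satisfies*

$$(\widetilde\Theta^{-1}-\Sigma^*)_S=(\lambda Z+W)_S,\qquad\|(\widetilde\Theta^{-1}-\Sigma^*)_{S^c}\|_\infty\le(1-r)\lambda,\qquad\|\widetilde\Theta-\Theta^*\|_\infty\le C\lambda.$$

*Then the family is uniformly recoverable.*

*Proof.* Decrease $\lambda_0$ until $C\lambda_0<\theta_{\min}$. Then $\widetilde\Theta$ has the signs of $\Theta^*$ and satisfies (1), so it equals $\widehat\Theta$. Apply (2) with $\delta=r\lambda$. ∎

**Lemma 2 (Local solvability).** *Let $\Phi$ be a continuous map from $\{\xi\in\mathbb R^m:\|\xi\|_\infty\le R\}$ to $\mathbb R^m$. Suppose that*

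$$\|\Phi(\xi)-\Phi(0)-\mathcal L\xi\|_\infty\le\kappa\|\xi\|_\infty^2,$$

*where $\mathcal L$ is linear and $\|\mathcal L^{-1}\|_{\infty\to\infty}\le K$. If $2K\|w\|_\infty\le\min\{R,1/(2K\kappa)\}$, then $\Phi(\xi)=\Phi(0)+w$ for some $\xi$ with $\|\xi\|_\infty\le2K\|w\|_\infty$.*

*Proof.* The map $\xi\mapsto\xi-\mathcal L^{-1}(\Phi(\xi)-\Phi(0)-w)$ sends the ball of radius $2K\|w\|_\infty$ into itself. Apply Brouwer's theorem. ∎

### 4.2 Proof of Theorem 1

We take a commutator with a distance function, a device due to Combes and Thomas [6]. Fix $t>0$, put $f_k=\min\{\ell(i,k),t\}$, and let $F=\operatorname{diag}(f)$. The matrix $\Theta^*F-F\Theta^*$ is supported on $S$. Therefore

$$M=\Sigma^*(\Theta^*F-F\Theta^*)\Sigma^*=F\Sigma^*-\Sigma^*F$$

belongs to $\mathcal T$. Its entries are $M_{kl}=(f_k-f_l)\Sigma^*_{kl}$, so $\|M_S\|_\infty\le1$. By (3), $\min\{\ell(i,j),t\}\,|\Sigma^*_{ij}|\le\mu$. Letting $t\to\infty$ proves the first claim. The second follows from $\ell(i,j)\ge\operatorname{dist}(i,j)/\max_E|\Sigma^*_{kl}|$. ∎

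### 4.3 Proof of Theorem 2

We mix two tree models whose concentration matrices agree except at the leaves. They lie on opposite sides of the Kesten–Stigum threshold [11].

**Construction.** Let $\rho\le1/4$ be the reciprocal of an integer, and put $a=\rho/2$ and $b=1/(\rho a)$. Let $T$ be the ball of radius $h$ in the $(b+1)$-regular tree, and let $\Pi$ be the coordinate projection onto its leaves. For $r\in\{\rho,a\}$, define

$$\Sigma_r(i,j)=v_r\,r^{\operatorname{dist}(i,j)},\qquad v_r=r/(1-r^2).$$

This is the covariance of a stationary Markov chain on $T$. Its inverse $\Theta_r$ equals $-1$ on edges and $1/r+(\deg(i)-1)r$ on the diagonal. Since $1/\rho+b\rho=1/a+ba$, we have $\Theta_a-\Theta_\rho=\Pi/\rho$. Thus $Q:=\Sigma_\rho\Pi\Sigma_a$ equals $\rho(\Sigma_\rho-\Sigma_a)$, which gives

$$Q_{ii}=(1+\rho a)v_\rho v_a,\qquad0\le Q_{ij}\le\rho^2v_\rho\le2\rho\,v_\rho v_a\quad(i\ne j). \tag{4}$$

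Let $\vartheta=\varepsilon/h$ with $0<\varepsilon\le1/2$, and let $u=(\cos\vartheta,\sin\vartheta)^T$ and $w=(-\sin\vartheta,\cos\vartheta)^T$. On two copies of $T$, define

$$\Sigma^\circ=\Sigma_\rho\otimes uu^T+\Sigma_a\otimes ww^T,\qquad(\Sigma^\circ)^{-1}=\Theta_a\otimes I_2-\rho^{-1}\Pi\otimes uu^T .$$

The graph consists of the two trees, with each leaf joined to its copy. Finally, let $\Sigma^*=F\Sigma^\circ F$, where the diagonal matrix $F$ equals $\sigma\ge1$ at the leaves and $1$ elsewhere.

The two roots are at distance $2h+1$ and have covariance $(v_\rho-v_a)\sin\vartheta\cos\vartheta\ge c/h$. The degree and the entries are bounded in terms of $\rho$ and $\sigma$. It remains to bound $\mu$. Below, implied constants depend only on $\rho$ and $\sigma$.

**Normalization.** Every element of $\mathcal T$ has the form $FMF$, where $M=\Sigma^\circ\Delta\Sigma^\circ$ and $\Delta_{S^c}=0$. Assume $\|FMF\|_\infty=1$. Then $\|M\|_\infty\le1$, and entries of $M$ indexed by two leaves are at most $\sigma^{-2}$ in absolute value. Also $\Delta=O(1)$, since $(\Sigma^\circ)^{-1}$ has bounded row sums.

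Write $M^{kl}$, for $k,l\in\{1,2\}$, for the blocks given by the two copies. For $x,y\in\{u,w\}$, put $M^{xy}=\sum_{k,l}x_ky_lM^{kl}$, and use the same notation for $\Delta$. The blocks $M^{11},M^{22},M^{12}$ differ by $O(\vartheta)$ from

$$M^{uu}=\Sigma_\rho\Delta^{uu}\Sigma_\rho,\qquad M^{ww}=\Sigma_a\Delta^{ww}\Sigma_a,\qquad M^{uw}=\Sigma_\rho\Delta^{uw}\Sigma_a,$$

respectively. The block $M^{21}$ is handled by transposing $M$.

**Non-edges within a tree.** Let $K$ be a matrix near $\Theta_r$ with the same support, not necessarily symmetric, and let $V=K^{-1}$. The entries $V_{ij}-V_{ik}V_{kj}/V_{kk}$ form the inverse of $K$ with row and column $k$ deleted. They therefore vanish when $k$ separates $i$ from $j$. Along a path $i=i_0,\dots,i_m=j$, this gives

$$V_{ij}=\prod_{t=0}^{m-1}V_{i_ti_{t+1}}\Big/\prod_{t=1}^{m-1}V_{i_ti_t}.$$

At $V=\Sigma_r$ and for $m\ge2$, the gradient of the right side has ℓ₁ norm $mr^{m-1}+(m-1)r^m\le3\rho$. Differentiating in the directions $\Delta^{uu}$ and $\Delta^{ww}$ yields

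$$|M^{11}_{ij}|,\ |M^{22}_{ij}|\le3\rho+O(\varepsilon)\qquad\text{when }\operatorname{dist}(i,j)\ge2. \tag{5}$$

**Non-edges between the trees.** The blocks $\Delta^{12}$ and $\Delta^{21}$ are diagonal and supported on the leaves. Modulo such matrices,

$$\Delta^{uw}=\sin\vartheta\cos\vartheta\,(\Delta^{22}-\Delta^{11}).$$

Hence $\Delta^{uw}=\Lambda+\Delta'$, where $\Lambda$ is diagonal and supported on the leaves, and $\Delta'=O(\vartheta)$ is supported on the edges and diagonal of $T$.

Let $m=\operatorname{dist}(i,j)$ in $T$. Group the nodes $k$ by their nearest point on the path from $i$ to $j$, and by their distance $q$ to that point. Each group has at most $2b^q$ members. Since $b\rho a=1$,

$$|(\Sigma_\rho\Delta'\Sigma_a)_{ij}|\le C\vartheta\sum_k\rho^{\operatorname{dist}(i,k)}a^{\operatorname{dist}(k,j)}\le C\vartheta(m+1)\rho^m\sum_{q=0}^{2h}(b\rho a)^q\le C\varepsilon .$$

Thus $M^{12}=\Sigma_\rho\Lambda\Sigma_a+O(\varepsilon)$.

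Put $\nu=v_\rho v_a\|\Lambda\|_\infty$. At a leaf $k$ maximizing $|\Lambda_{kk}|$, equation (4) gives $|(\Sigma_\rho\Lambda\Sigma_a)_{kk}|\ge(1-\rho a)\nu$. Consequently $(1-\rho a)\nu\le\sigma^{-2}+O(\varepsilon)$. We also have $|\Sigma_\rho\Lambda\Sigma_a|\le\|\Lambda\|_\infty Q$ entrywise, and $\rho a\le1/32$. Therefore

$$|M^{12}_{ii}|\le2\sigma^{-2}+O(\varepsilon),\qquad|M^{12}_{ij}|\le3\rho+O(\varepsilon)\quad(i\ne j). \tag{6}$$

The entry $M^{12}_{ii}$ corresponds to a non-edge only when $i$ is not a leaf, and in that case $F$ does not rescale it. So (5) and (6) give

$$\|(FMF)_{S^c}\|_\infty\le\max\{2\sigma^{-2},\,3\rho\sigma^2\}+O(\varepsilon).$$

Choose $\sigma$ large, then $\rho$ small, and then $\varepsilon$ small, so that the right side is at most $1-\alpha$. The maximum $\|FMF\|_\infty=1$ is then attained on $S$, and (3) gives $\mu\le1-\alpha$. ∎

### 4.4 Proof of Theorem 3

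The model has one eigenvalue of order $1/p$, which creates long-range order as in the spherical model of Berlin and Kac [4]. Each node has equally many edges of each sign, so the effect of the penalty on this mode cancels to leading order.

**The graph.** Let $k$ be large, with $k-1$ a prime congruent to $1$ modulo $4$. By [13], for infinitely many $p$ there is a $k$-regular graph on $p$ nodes, of girth at least five, whose adjacency eigenvalues other than the top one are at most $2\sqrt{k-1}$ in absolute value. Take $p>2k^4$, and call the adjacency matrix $A^+$.

Two graphs on $p$ nodes with maximum degrees $d_1,d_2$ can be placed edge-disjointly if $2d_1d_2<p$ [16]. Apply this to two copies of the square of our graph. We obtain a relabeled copy $A^-$ such that no two distinct nodes are within distance two in both $A^+$ and $A^-$.

Let $A=A^++A^-$, with edge set $E$. The matrix $A^+A$ has diagonal entries $k$ and off-diagonal entries at most $2$. It follows that all entries of $A^+A^+A$, $A^+AA^+$ and $AA^+A^+$ are at most $3k$. Put $P=A^+/k$ and $J=\mathbf 1\mathbf 1^T/p$.

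**Coordinates.** Let $\xi=(\omega,y)$, where $\omega$ is a symmetric matrix supported on $E$ and $y\in\mathbb R^p$. Define

$$t_i=k^{-1}\sum_j\omega_{ij},\qquad L=k\operatorname{diag}(t)-\omega,\qquad Y=\operatorname{diag}(e^{ky_i}),$$

$$\Theta(\xi)=Y^{-1}\big(I-P+L+\tfrac kpI\big)Y^{-1}.$$

The middle factor has eigenvector $\mathbf 1$ with eigenvalue $k/p$. Let $R(\omega)$ be its inverse on $\mathbf 1^\perp$, extended by zero. Then

$$\Sigma(\xi):=\Theta(\xi)^{-1}=Y\big(k^{-1}\mathbf 1\mathbf 1^T+R(\omega)\big)Y. \tag{7}$$

We have $I-P\succeq I/2$ on $\mathbf 1^\perp$ and $\|L\|_{\rm op}\le4k\|\omega\|_\infty$. So on the ball $\|\xi\|_\infty\le1/(16k)$, we have $\Theta(\xi)\succ0$ and $\|R(\omega)\|_{\rm op}\le4$. The derivatives of $R$ are sums of products of factors $R$ and $L$, and entries are bounded by the spectral norm. Hence on this ball the maps $\Theta(\cdot)$ and $\Sigma(\cdot)$, with their first two derivatives, are bounded in the elementwise norms by constants depending only on $k$.

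**The derivative at zero.** In this step, implied constants are absolute. Since $\|P^a-J\|_{\rm op}\le(2/\sqrt k)^a$ and $k/p\le k^{-3}$, the Neumann series for $R=R(0)$ gives

$$\Sigma(0)_{ii}=1+O(k^{-1}),\qquad k\,\Sigma(0)_{ij}=1+A^+_{ij}+O(k^{-1/2})\quad(i\ne j). \tag{8}$$

Take a direction $\xi$ with $\|\xi\|_\infty\le1$. As $LJ=JL=0$, the same series gives

$$RLR=\sum_{a+b\le2}P^aLP^b+O(k^{-1/2})$$

in spectral norm. Its diagonal entries are $kt_i+O(\sqrt k)$. Off the diagonal, the walk counts above give the following contributions:

- the term with $a+b=0$ contributes $-\omega_{ij}$;
- the terms with $a+b=1$ contribute $A^+_{ij}(t_i+t_j)+O(1/k)$;
- the terms with $a+b=2$ contribute $O(1/k)$.

The derivative of (7) in the direction $\xi$ is $\dot\Sigma_{ij}=k(y_i+y_j)\Sigma(0)_{ij}-(RLR)_{ij}$. Up to errors $O(k^{-1/2}\|\xi\|_\infty)$, we obtain

$$k^{-1}\dot\Sigma_{ii}=2y_i-t_i,\qquad\dot\Sigma_{ij}=\omega_{ij}+y_i+y_j+A^+_{ij}(y_i+y_j-t_i-t_j)\quad(i\ne j). \tag{9}$$

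Denote the right sides of (9) by $m_i$ and $m_{ij}$. On the edges of $A^+$ we have $\omega_{ij}=m_{ij}-m_i-m_j$. On the edges of $A^-$ we have $\omega_{ij}=m_{ij}-y_i-y_j$. Summing over the edges at $i$ gives

$$3y_i+k^{-1}(A^-y)_i=k^{-1}\sum_{j:(i,j)\in E}m_{ij}-\sum_jP_{ij}m_j .$$

By diagonal dominance, data of size at most $1$ on $S$ force $\|y\|_\infty\le3/2$ and $\|\omega\|_\infty\le4$. The system on $S$ is square, so it has an inverse of norm at most $4$. For large $k$, the exact map $\xi\mapsto\dot\Sigma_S$ therefore has an inverse of norm at most $8$.

Now take the data $Z=A^--A^+$. The rows of $Z$ sum to zero, so (9) is solved by $y=0$ and $\omega=Z$. The exact solution thus has $y=O(k^{-1/2})$, and (9) gives $\dot\Sigma_{S^c}=O(k^{-1/2})$. Fix $k$ so large that $\|\dot\Sigma_{S^c}\|_\infty\le1/4$ and, by (8), every entry of $\Sigma(0)$ is at least $2/(3k)$.

**The model and its witness.** Constants may now depend on $k$. Let $\xi^*=(-\eta A^-,0)$ and $\Theta^*=\Theta(\xi^*)$. Its non-zero off-diagonal entries are $-1/k$ and $\eta$, so its sign matrix is $Z$. By the derivative bounds, a small $\eta>0$ independent of $p$ ensures that:

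- every entry of $\Sigma^*$ is at least $1/(2k)$;
- at $\xi^*$, the map $\xi\mapsto\dot\Sigma_S$ has an inverse of norm at most $16$;
- at $\xi^*$, the equation $\dot\Sigma_S=Z_S$ implies $\|\dot\Sigma_{S^c}\|_\infty\le1/3$.

Let $\|W\|_\infty\le r\lambda$. For small $r$ and $\lambda$, Lemma 2 gives $\xi=\xi^*+O(\lambda)$ with $\Sigma(\xi)_S=(\Sigma^*+\lambda Z+W)_S$. Taylor expansion on $S$, and then on $S^c$, yields

$$\|(\Sigma(\xi)-\Sigma^*)_{S^c}\|_\infty\le\lambda/3+C(r\lambda+\lambda^2)\le(1-r)\lambda .$$

Lemma 1 applies with $\widetilde\Theta=\Theta(\xi)$. ∎

### 4.5 Proof of Theorem 4

#### 4.5.1 Auxiliary results

On the torus or on $\mathbb Z^D$, with $P$ the simple random walk, define

$$G(x)=\sum_{m\ge0}z^mP^m(0,x),\qquad B=G*G,\qquad\beta=\frac{B(0)}{G(0)},\qquad H=B-\beta G .$$

We add a subscript to indicate the value of $z$ when needed. Then $\Sigma^*_{ij}=G(i-j)$ and $B(x)=\sum_m(m+1)z^mP^m(0,x)$. Also $B(0)=\|G\|_2^2\ge G(0)\ge1$. Direct calculation gives

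$$H(0)=0,\qquad(I-zP)H=G-\beta\,\mathbf 1_{\{0\}},\qquad z\frac{\partial}{\partial z}\frac{G(x)}{G(0)}=\frac{H(x)}{G(0)}. \tag{10}$$

Thus $H$ measures how fast each correlation changes with $z$. Let $e_1,\dots,e_D$ be the unit vectors.

**Lemma 3 (Response of correlations).**

*(a) On $\mathbb Z^D$ with $D\ge5$ and $0<z\le1$, we have $B(0)<\infty$ and*

$$0\le H(x)\le H(e_1+e_2)<H(e_1)\qquad\text{whenever }\|x\|_1\ge2.$$

*(b) In any dimension, on $\mathbb Z^D$ or on a torus with $N\geq5$, suppose that $z<1$ and $B(0)>(2D+1)G(0)^2$. Then $H(x^\circ)>H(e_1)>0$ for some $x^\circ$ at distance two from $0$.*

**Lemma 4 (Uniform bounds on the torus).** *Let $D\ge5$ and $z_*\in(0,1)$. There are $A,N_0,C,\alpha>0$ such that, for $N\ge N_0$ and $z_*\le z\le1-A/\sqrt p$,*

$$B(0)\le C,\qquad K_\Gamma\le C,\qquad C^{-1}\le H(e_1)\le C,\qquad\max_{\operatorname{dist}(0,x)\ge2}|H(x)|\le(1-\alpha)H(e_1).$$

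These lemmas are proved in Appendices A and B.

#### 4.5.2 Recovery for $D\ge5$

Apply Lemma 4 with $z_*=z_0/2$, and write $\rho_y=G_y/G_y(0)$. By (10), for $y\in[z_*,z]$ we have $\partial_y\rho_y(e_1)\asymp1$. At distance at least two, we have $|\partial_y\rho_y(x)|\le(1-\alpha)\,\partial_y\rho_y(e_1)$.

For $\lambda\le\lambda_0$ we can therefore choose $y$ with

$$G_z(0)\big(\rho_z(e_1)-\rho_y(e_1)\big)=\lambda,\qquad z-y\asymp\lambda .$$

Put $\bar\Theta=(G_y(0)/G_z(0))\,\Theta_y$, whose inverse is $\bar\Sigma_{ij}=G_z(0)\rho_y(i-j)$. Integrating the derivative bounds, and using $0\le y\,\partial_yG_y(0)\le B_y(0)$, we get

$$(\bar\Sigma-\Sigma^*)_S=\lambda Z_S,\qquad\|(\bar\Sigma-\Sigma^*)_{S^c}\|_\infty\le(1-\alpha)\lambda,\qquad\|\bar\Theta-\Theta^*\|_\infty\le C\lambda .$$

Moreover $\bar\Theta\succeq c\lambda I$, because $1-y\ge z-y$. In other words, the penalty moves the fitted model a distance of order $\lambda$ away from the critical point. This margin is enough to absorb the noise.

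Let $\Delta$ be symmetric and supported on $S$, with $\|\Delta\|_\infty\le c'\lambda$ for a small constant $c'$. Then $\bar\Theta+\Delta\succeq c\lambda I/2$, and

$$(\bar\Theta+\Delta)^{-1}=\bar\Sigma-\bar\Sigma\Delta\bar\Sigma+\bar\Sigma\Delta(\bar\Theta+\Delta)^{-1}\Delta\bar\Sigma .$$

The columns of $\bar\Sigma$ have bounded Euclidean norm, since $B_y(0)\le C$. Also $\|\Delta\|_{\rm op}\le d\|\Delta\|_\infty$. So the entries of the second term are $O(\|\Delta\|_\infty)$, and those of the third are $O(\|\Delta\|_\infty^2/\lambda)$.

By the bound on $K_\Gamma$ at the parameter $y$, Lemma 2 applies with $K=C$, $\kappa=C/\lambda$ and $R=c'\lambda$. If $\|W\|_\infty\le r\lambda$ with $r$ small, it gives $\Delta=O(r\lambda)$ such that $\widetilde\Theta=\bar\Theta+\Delta$ satisfies $(\widetilde\Theta^{-1})_S=(\bar\Sigma+W)_S$. Off the support,

$$\|(\widetilde\Theta^{-1}-\Sigma^*)_{S^c}\|_\infty\le(1-\alpha+Cr)\lambda\le(1-r)\lambda.$$

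Lemma 1 now proves the first claim of part (a).

#### 4.5.3 Failure for $D\le4$

As in [3], we first show that success requires the penalty to dominate the noise, and then contradict the optimality conditions at first order.

Let $\theta$ be uniform on $[-\pi,\pi]^D$, and put $\zeta=D^{-1}\sum_i\cos\theta_i$. On $\mathbb Z^D$,

$$G(0)=\mathbb E(1-z\zeta)^{-1},\qquad B(0)=\mathbb E(1-z\zeta)^{-2}. \tag{11}$$

On the torus, the same formulas hold with $\theta$ uniform on the grid of spacing $2\pi/N$. For $z$ bounded away from zero, $1-z\zeta\asymp1-z+\|\theta\|_2^2$.

Let $z\uparrow1$ on $\mathbb Z^D$. For $D=3,4$, the quantity $G(0)$ stays bounded while $B(0)\to\infty$. For $D=1,2$, we have $B(0)\asymp(1-z)^{D/2-2}$, while $G(0)$ has order $(1-z)^{-1/2}$ and $\log\frac1{1-z}$ respectively. In every case $B(0)/G(0)^2\to\infty$.

Hence Lemma 3(b) applies on $\mathbb Z^D$ for all $z$ above some $z_D<1$. Fix such a $z$ and the corresponding $x^\circ$. Constants may now depend on $z$. The series defining $G$ and $B$ converge geometrically, so on all large tori

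$$H(x^\circ)\ge(1+c)H(e_1),\qquad H(e_1)\ge c. \tag{12}$$

**Control of the noise.** Put $\delta=\sqrt{\log p/n}$. For a matrix $U$, let $\bar U(x)$ be the average of $U_{g(0),g(x)}$ over the automorphisms $g$ of the torus graph. With probability tending to one,

$$\|W\|_\infty\le C\delta,\qquad\max_{x\in\{0,e_1,x^\circ\}}|\bar W(x)|\le\frac{\delta}{(\log p)^{1/4}},\qquad\|(\Theta^*W\Theta^*)_{S^c}\|_\infty\ge\frac\delta2. \tag{13}$$

The first bound follows from (2). The second follows from Chebyshev's inequality, since $\bar W(x)$ has variance $O(1/n)$.

For the third, note that if $X\sim N(0,\Sigma^*)$, then $\Theta^*X\sim N(0,\Theta^*)$. Its coordinates on an independent set of the graph are independent standard normals. Pairing the nodes of such a set gives at least $cp$ independent entries of $(\Theta^*W\Theta^*)_{S^c}$. Each is distributed as $n^{-1}\chi_n$ times an independent standard normal, and so exceeds $\delta/2$ with probability at least $cp^{-2/3}$. The third bound follows.

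Assume (13), and suppose that some $\lambda\le\lambda_0$ gives the correct sign matrix. Put

$$U=\widehat\Theta^{-1}-\Sigma^*=W+\lambda\widehat Z,\qquad\Delta=\widehat\Theta-\Theta^*,\qquad\varepsilon=\lambda+\delta.$$

By choosing the constants in the theorem, we may take $\varepsilon$ as small as we wish.

**The penalty dominates the noise.** Column $i$ of $\widehat\Theta$ is supported on the closed neighborhood $V_i$ of $i$. Its restriction to $V_i$ is therefore a column of the inverse of $(\Sigma^*+U)_{V_iV_i}$. Since $\Sigma^*\succeq I/2$ and $U=O(\varepsilon)$, this block is at least $I/4$. Thus $\|\widehat\Theta\|_{\infty\to\infty}\le C$.

The identity $\Delta=-\Theta^*U\widehat\Theta$ now gives $\Delta=O(\varepsilon)$. As $\Delta$ is supported on $S$, it also gives $\Delta=-\Theta^*U\Theta^*+O(\varepsilon^2)$. Restricting to $S^c$ and using (13), we find $\delta/2\le C\lambda+C\varepsilon^2$. Hence $\delta\le C\lambda$.

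**The first-order contradiction.** Since $K_\Sigma=1/(1-z)$ is fixed,

$$U=-\Sigma^*\Delta\Sigma^*-\Sigma^*\Delta U=-\Sigma^*\Delta\Sigma^*+O(\lambda^2).$$

The automorphisms preserve $\Sigma^*$ and act transitively on nodes and on directed edges. The average of $\Delta$ is therefore a linear combination of $I$ and $\Theta^*$. It follows that $\bar U=aG+bH+O(\lambda^2)$ for some scalars $a,b$.

Put $\tau=\lambda+(\log p)^{-1/4}$. By (1) and (13),

$$\bar U(0)=O(\tau\lambda),\qquad\bar U(e_1)=-\lambda+O(\tau\lambda),\qquad|\bar U(x^\circ)|\le\lambda+O(\tau\lambda).$$

The first relation gives $a=O(\tau\lambda)$, and the second gives $bH(e_1)=-\lambda+O(\tau\lambda)$. The third then implies $H(x^\circ)/H(e_1)\le1+O(\tau)$. This contradicts (12) for small $\lambda_0$ and large $N$, which proves part (b).

#### 4.5.4 Sharpness of the range in part (a)

Let $D\ge5$ and $z=1-A/\sqrt p$. In the torus version of (11), the term $\theta=0$ gives $B(0)\ge A^{-2}$. On the other hand, $G(0)\le C+1/(A\sqrt p)$, with $C$ depending only on $D$. For small $A$ and all large $N$, Lemma 3(b) therefore applies on the torus.

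Fix one such model, and allow constants to depend on it. Take $\lambda$ small, and then $n$ so large that $\|W\|_\infty\le\lambda^2$ with probability at least $1/2$. On this event, correct signs would give $\Delta=O(\lambda)$, and the first-order contradiction above would follow with $\tau=\lambda$. So the family is not uniformly recoverable. ∎

## 5 Discussion

We have determined how much decay of correlations the incoherence condition of [15] imposes: the reciprocal of the graph distance, and no more. The estimator can succeed with no decay. On lattices, it reaches the critical point exactly when the critical covariances are square summable. We have not tried to optimize the constant degrees in Theorems 2 and 3.

Two questions remain open. First, the model of Theorem 3 uses interactions of both signs. We do not know whether recovery can coexist with non-decaying correlations when all partial correlations are non-negative. Second, Theorem 1 concerns the condition as stated in [15], where $\Gamma^*$ is indexed by ordered pairs, and its proof applies (3) to an antisymmetric matrix. We do not know what decay follows if (3) is required only for symmetric matrices. Theorems 2–4 are unaffected by this distinction.

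## Appendix A. Proof of Lemma 3

**Part (b).** Evaluating the second identity in (10) at $0$ gives $zH(e_1)=\beta-G(0)$. This is positive, since $B(0)>G(0)^2$. Suppose that $H\le H(e_1)$ at all $2D-1$ non-zero neighbors of $e_1$. The same identity at $e_1$ then gives $G(e_1)\ge H(e_1)/(2D)$. Hence

$$\beta-G(0)\le2D\,G(e_1)\le2D\,G(0),$$

contrary to the hypothesis.

**Part (a).** The proof has three steps.

*Step 1: $\beta<15/8$.* Let $u_m=P^m(0,0)=\mathbb E\zeta^m$. This vanishes for odd $m$. For even $m$ it is non-increasing in $D$, by Jensen's inequality applied to leave-one-out averages. Since

$$B(0)-\tfrac{15}8G(0)=-\tfrac78+\sum_{m\ge2}\big(m-\tfrac78\big)u_mz^m,$$

it suffices to treat $D=5$ and $z=1$. There $u_2=0.1$ and $u_4=0.027$, so $G(0)\ge1.127$.

To bound $B(0)$, split $(1-\zeta)^{-2}$ at the level $25/4$. For $|\zeta|\le3/5$, the even part of $\min\{(1-\zeta)^{-2},25/4\}$ is

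$$\sum_{j\ge0}(2j+1)\zeta^{2j}=1+3\zeta^2+\zeta^4\,\frac{5-3\zeta^2}{(1-\zeta^2)^2}\le1+3\zeta^2+10\zeta^4 .$$

For larger $|\zeta|$ the even part decreases, so the bound persists. As $\zeta$ is symmetric, this piece has mean at most $1.57$.

For the excess, write $1-\zeta=2s/5$, where $s=\sum_iy_i$ and $y_i=\sin^2(\theta_i/2)$. Each $y_i$ has density $\pi^{-1}(y(1-y))^{-1/2}$. Using $\prod_i(1-y_i)\ge1-s$ and Dirichlet's integral, the density of $s$ on $(0,1)$ is at most $\frac4{3\pi^3}s^{3/2}(1-s)^{-1/2}$. The excess therefore has mean at most

$$\frac{25}{3\pi^3}\int_0^1(s^{-2}-1)\,s^{3/2}(1-s)^{-1/2}\,ds=\frac{25}{3\pi^3}\cdot\frac{5\pi}8<0.53 .$$

Thus $B(0)<2.1<\frac{15}8\cdot1.127$. This also proves that $B(0)$ is finite for all $D\geq5$ and $z\le1$.

*Step 2: reduction to two points.* We use the standard representation by modified Bessel functions $I_a$; see, for example, [8]. Put

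$$f_x(s)=\prod_iI_{|x_i|}(s)=\sum_m\frac{(Ds)^m}{m!}P^m(0,x).$$

Then

$$H(x)=\sum_m(m+1-\beta)z^mP^m(0,x)=\int_0^\infty(t-\beta)e^{-t}f_x(zt/D)\,dt. \tag{14}$$

The coefficients of $(s/2)^m/m!$ in $I_a$ and in $I_aI_b$ are, respectively,

$$\binom m{(m+a)/2}\qquad\text{and}\qquad\binom m{(m+a+b)/2}\binom m{(m+a-b)/2}.$$

Hence the following inequalities hold coefficient by coefficient:

$$I_{a+2}\le I_a\ \ (a\ge0),\qquad I_2I_0\le I_1^2\le I_0^2,\qquad I_3I_0\le I_2I_1 .$$

Let $\|x\|_1\ge2$. If $x$ has at least two odd coordinates, reduce every coordinate to its parity, and remove pairs of ones until two or three remain. Otherwise, reduce $x$ to $2e_1$, $3e_1$ or $2e_1+e_2$, up to symmetry, and apply the product inequalities. In all cases, $f_x$ is dominated coefficientwise by $f_{e_1+e_2}$ or by $f_{e_1+e_2+e_3}$.

For such $x$, only terms with $m\ge2$ occur in (14), and their weights are positive by Step 1. Therefore

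$$0\le H(x)\le\max\{H(e_1+e_2),\,H(e_1+e_2+e_3)\}.$$

*Step 3: comparison of the remaining points.* Let $r=I_1/I_0$. We use the standard facts

$$0<r<1,\qquad r\le s/2,\qquad0\le r'=1-r/s-r^2.$$

Put $g=I_0^D\,r(1-r)$. Then $f_{e_1}-f_{e_1+e_2}=g$ and $f_{e_1+e_2}-f_{e_1+e_2+e_3}=rg$. We claim that

$$\frac{sg'}g=Dsr+\frac{sr'}r\cdot\frac{1-2r}{1-r}\ge\frac78 .$$

If $r\le1/2$, we use $sr'/r\ge1-sr$ and $1-2r\le\frac{1-2r}{1-r}\le1$. The expression is then at least

$$4sr+1-2r\ge8r^2-2r+1\ge7/8.$$

If $r>1/2$, we use $r'\le1-r^2$. The second term is then at least $-s(1+r)(2r-1)/r\ge-2sr$, so the expression is at least $3sr\ge6r^2>1$. This proves the claim. Since $r$ is increasing, the claim also holds with $rg$ in place of $g$.

For $\phi\in\{g,rg\}$ and $s=zt/D$, integration by parts gives

$$\int_0^\infty te^{-t}\phi(s)\,dt=\int_0^\infty e^{-t}\big(\phi(s)+s\phi'(s)\big)\,dt\ge\frac{15}8\int_0^\infty e^{-t}\phi(s)\,dt .$$

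The boundary term vanishes because $e^{-t}I_0(t/D)^D=O(t^{-D/2})$. By (14) and Step 1, $H(e_1)>H(e_1+e_2)>H(e_1+e_2+e_3)$. ∎

## Appendix B. Proof of Lemma 4

In this appendix, torus quantities carry a superscript $N$, and all others refer to $\mathbb Z^D$.

**The infinite lattice.** By Lemma 3(a) and dominated convergence, $z\mapsto G_z$ is continuous from $[z_*,1]$ to $\ell_2(\mathbb Z^D)$. The claims about $B$ and $H$ therefore hold on $\mathbb Z^D$, by Lemma 3(a) and compactness.

Index $S$ by the pairs $(x,x+v)$ with $v\in\{0,\pm e_1,\dots,\pm e_D\}$. Then $\Gamma^*_{SS}$ is convolution with the matrix-valued kernel

$$\gamma[G](x)_{v,v'}=G(x)\,G(x+v-v').$$

By Cauchy–Schwarz, the maps $G\mapsto\gamma[G]\in\ell_1$ and $G\mapsto G*G\in\ell_\infty$ are Lipschitz on bounded subsets of $\ell_2$. The same constants work on the lattice and on every torus.

For $z<1$ we have $\Sigma^*\succeq I/2$, and hence $\Gamma^*_{SS}\succeq I/4$. The Fourier transform of $\gamma[G]$ is thus at least $I/4$ at every frequency. By continuity, this also holds at $z=1$.

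Wiener's lemma states that the reciprocal of a non-vanishing, absolutely convergent Fourier series is again absolutely convergent. Applying it to the determinant and using Cramer's rule, we see that $\gamma[G]$ has a convolution inverse in $\ell_1$. Inversion is continuous in a Banach algebra, so these inverses are uniformly bounded over $z\in[z_*,1]$.

**Transfer to the torus.** Fix $\varepsilon>0$. Let $g$ be the restriction of $G$ to a box about the origin, chosen so large that $\|G-g\|_2\le\varepsilon$ for all $z$. For large $N$, we may also regard $g$ as a function on the torus. Since $G^N$ is the periodization of $G$, we have $0\le g\le G^N$. Therefore

$$\|G^N-g\|_2^2\le\|G^N\|_2^2-\|g\|_2^2\le B^N(0)-B(0)+\varepsilon^2 .$$

Now $B^N(0)$ is a Riemann sum for the second integral in (11). The term $\theta=0$ equals $p^{-1}(1-z)^{-2}\le A^{-2}$. The integrand is $O(\|\theta\|_2^{-4})$, so the frequencies $0<\|\theta\|_2\le\eta$ contribute $O(\eta^{D-4})$ to both the sum and the integral. On the remaining frequencies, the sum converges to the integral uniformly in $z$. Hence $\|G^N-g\|_2\le2\varepsilon$ once $A$ and $N$ are large.

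For large $N$, the torus versions of $g*g$ and $\gamma[g]$ are the periodizations of their lattice versions, without overlap. By the Lipschitz bounds, $B^N$ and $H^N$ are within $O(\varepsilon)$ of $B$ and $H$, uniformly on $[-N/2,N/2)^D$. For small $\varepsilon$, this gives the claims about $B^N$ and $H^N$.

Finally, $\gamma[g]$ is within $O(\varepsilon)$ of $\gamma[G]$, so it has a bounded inverse on $\mathbb Z^D$. Periodization preserves convolutions and does not increase the ℓ₁ norm, so the same bound holds on the torus. There $\gamma[G^N]$ is within $O(\varepsilon)$ of $\gamma[g]$, and a Neumann series gives $K_\Gamma\le C$. ∎

## References

[1] M. Aizenman. Geometric analysis of φ⁴ fields and Ising models. *Comm. Math. Phys.* 86, 1982.

[2] A. Anandkumar, V. Y. F. Tan, F. Huang and A. S. Willsky. High-dimensional Gaussian graphical model selection: walk summability and local separation criterion. *J. Mach. Learn. Res.* 13, 2012.

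[3] J. Bento and A. Montanari. Which graphical models are difficult to learn? *NIPS*, 2009. arXiv:0910.5761.

[4] T. H. Berlin and M. Kac. The spherical model of a ferromagnet. *Phys. Rev.* 86, 1952.

[5] T. Cai, W. Liu and X. Luo. A constrained ℓ₁ minimization approach to sparse precision matrix estimation. *J. Amer. Statist. Assoc.* 106, 2011.

[6] J. M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.* 34, 1973.

[7] S. Demko, W. F. Moss and P. W. Smith. Decay rates for inverses of band matrices. *Math. Comp.* 43, 1984.

[8] T. Hara and G. Slade. The lace expansion for self-avoiding walk in five or more dimensions. *Rev. Math. Phys.* 4, 1992.

[9] O. Heinävaara, J. Leppä-aho, J. Corander and A. Honkela. On the inconsistency of ℓ₁-penalised sparse precision matrix estimation. arXiv:1603.02532, 2016.

[10] J. Kelner, F. Koehler, R. Meka and A. Moitra. Learning some popular Gaussian graphical models without condition number bounds. *NeurIPS*, 2020. arXiv:1905.01282.

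[11] H. Kesten and B. P. Stigum. Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Ann. Math. Statist.* 37, 1966.

[12] P.-L. Loh and M. J. Wainwright. Support recovery without incoherence: a case for nonconvex regularization. *Ann. Statist.* 45, 2017.

[13] A. Lubotzky, R. Phillips and P. Sarnak. Ramanujan graphs. *Combinatorica* 8, 1988.

[14] N. Meinshausen. A note on the Lasso for Gaussian graphical model selection. *Statist. Probab. Lett.* 78, 2008.

[15] P. Ravikumar, M. J. Wainwright, G. Raskutti and B. Yu. High-dimensional covariance estimation by minimizing ℓ₁-penalized log-determinant divergence. arXiv:0811.3628, 2008; *Electron. J. Statist.* 5, 2011.

[16] N. Sauer and J. Spencer. Edge disjoint placement of graphs. *J. Combin. Theory Ser. B* 25, 1978.

[17] M. Yuan and Y. Lin. Model selection and estimation in the Gaussian graphical model. *Biometrika* 94, 2007.
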